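# Universal complex Dirac spectra with dynamical quarks in matrix models of three-dimensional QCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix model of three-dimensional QCD with Dirac operator $H+B$ and a positive even number $2N_f$ of massive quarks. The Hermitian matrix $H$ is unitarily invariant, with any weight that gives the sine kernel and is asymptotically exponential on the scale of the level spacing. The matrix $B$ carries the chemical potential. It is any deterministic complex matrix, of any rank, with bounded trace and Hilbert–Schmidt norm. We prove that the partition function is asymptotically an integral over $U(2N_f)/(U(N_f)\times U(N_f))$, and we determine the weak subsequential limits of all microscopic correlation functions. They depend on $B$ through a single entire function of Laguerre–Pólya class. The quark determinant may be complex, provided the normalized partition function stays away from zero. For traceless anti-Hermitian $B$ and quarks in conjugate pairs, the correlations that Akemann found in a Gaussian model arise only when the operator norm of $B$ tends to zero, and then with $\alpha^2=4\lim\operatorname{Tr}B^*B$.

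## 1 Introduction

At zero chemical potential, the small Dirac eigenvalues of three-dimensional QCD are modelled by a Hermitian random matrix $H$ weighted with $2N_f$ quark determinants [2]. The predictions are useful because they do not depend on the weight chosen for $H$ [3]. A chemical potential adds the fixed matrix $i\mu\gamma_0$. This moves the eigenvalues into the complex plane and makes the quark determinant complex.

Akemann [1] computed massive correlation functions for such a complex spectrum. His master formula says that a quark and its conjugate act together as one more eigenvalue. It reduces the problem to the kernel of Fyodorov, Khoruzhenko and Sommers [4]. Three simplifications made the model solvable: the weight was Gaussian, $i\mu\gamma_0$ was replaced by a Gaussian random matrix, and the quark determinant was replaced by an absolute square. He conjectured universality, asked for the corresponding group integral, and left open how his non-Hermiticity parameter $\alpha$ depends on $\mu$.

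Parts of this programme have since been carried out. An argument for universality, based on large-$N$ factorization, was given in [5]. Without quarks, the kernel of [4] has been proved universal for ensembles with trace constraints [6], and for smooth Wigner and Gauss-divisible matrices [7]; see [8] for Coulomb gases. For Gaussian $H$ and $B=i\Gamma$ with $\Gamma\ge0$ of fixed rank, Fyodorov and Khoruzhenko [9] derived a different kernel by a saddle point analysis; see also [10]. Complex determinants and group integrals have been treated in Gaussian chiral models [11, 12]. We know of no earlier proof of universality with dynamical quarks in the present model, and of no description of the limits for general $B$.

Here we remove the three simplifications together. We assume the Hermitian scaling limit (S) below for the invariant matrix $H$, that $B$ has bounded trace and Hilbert–Schmidt norm, and that $N_f\ge1$ is fixed. The kernels of [4] and [9] turn out to be two members of an infinite-dimensional family, which contains all possible limits.

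The eigenvalues of $H+B$ do not form an orthogonal polynomial ensemble in general. We therefore solve a circular version of the model, in which a master formula survives, and compare the two models through their characteristic polynomials. The main tool for the comparison is a moment bound for determinants that is uniform in the rank of $B$.

Section 2 states the results. Sections 3 and 4 solve the circular model, and Section 5 passes to general weights. Section 6 lists the possible limits and determines $\alpha$ as a function of $\mu$.

## 2 General result: partition function and massive correlation functions

Fix $n=N_f\ge1$ and write $\Delta(x)=\prod_{j<k}(x_k-x_j)$. Let
$$H=N^{-1}U\operatorname{diag}(x_1,\dots,x_N)U^*,$$
where $U$ is Haar distributed on $U(N)$ and, independently, $x$ has density proportional to $\Delta(x)^2\prod_j\omega_N(x_j)$. The weight $\omega_N\geq 0$ has finite moments up to order $2(N+n-1)$. With its orthonormal polynomials $\pi_j$, put $\mathcal K_N(x,y)=\sum_{j<N+n}\pi_j(x)\pi_j(y)$.

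**Assumption (S).** For some $b\in\mathbb R$, locally uniformly for real $x,y$,
$$\omega_N(x)\to e^{2bx},\qquad \mathcal K_N(x,y)\to e^{-b(x+y)}S(x-y),\qquad S(x)=\frac{\sin x}{\pi x}.$$

This is ordinary bulk universality. For example, let $H_0$ have density proportional to $e^{-(N+n)\operatorname{Tr}v(H_0)}$, with $v$ real analytic and $v(\lambda)/\log(1+\lambda^2)\to\infty$ as $|\lambda|\to\infty$. Let the limiting eigenvalue density $\rho$ be positive at $E$. By [13, Theorem 1.4], $H=\pi\rho(E)(H_0-E)$ satisfies (S) with $b=-v'(E)/(2\pi\rho(E))$.

We measure perturbations by $\|B\|_*=|\operatorname{Tr}B|+\|B\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Since $\det A\le e^{\operatorname{Tr}(A-1)}$ for $A\ge0$,
$$|\det(1+Y)|\le\exp\big(\operatorname{Re}\operatorname{Tr}Y+\tfrac12\|Y\|_2^2\big).\tag{2.1}$$
By Cauchy's estimate, $\det(1+Y)$ is therefore Lipschitz on $\|\cdot\|_*$-bounded sets, uniformly in the dimension.

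Let $\Pi$ be a uniformly distributed orthogonal projection of rank $n$ in $\mathbb C^{2n}$, and let $d\Sigma$ be the law of $\Sigma=2\Pi-1$.

**Theorem 1.** *Assume (S). Let $B_1,\dots,B_{2n}$ be deterministic $N\times N$ matrices with $\|B_f\|_*$ bounded in $N$, and let $\mathbf B=\bigoplus_fB_f$ act on $\mathbb C^{2n}\otimes\mathbb C^N$. Then*
$$\frac{\mathbb E\prod_{f=1}^{2n}\det(H+B_f)}{\mathbb E\det H^{2n}}=\int d\Sigma\,\det\big(1+((b+i\Sigma)\otimes1)\mathbf B\big)+o(1).\tag{2.2}$$

Now take a single $B=B_N$ with $\|B\|_*$ bounded. Put
$$P=1+(b-i)B,\qquad Q=1+(b+i)B,\tag{2.3}$$
$$\Phi_N(u)=\det\Big(\tfrac{1+u}2P^*P+\tfrac{1-u}2Q^*Q\Big)=\det\big((1+bB)^*(1+bB)+B^*B+2u\operatorname{Im}B\big),\tag{2.4}$$
where $\operatorname{Im}B=(B-B^*)/2i$. At $u=0$ the matrix in (2.4) is at least $(1+b^2)^{-1}$ and has bounded $\|\cdot\|_*$-distance from $1$. Hence $\Phi_N(0)$ is bounded away from zero. At $u=\pm1$ the matrix is nonnegative, so
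$$\Phi_N(u)=\Phi_N(0)\prod_j(1+\kappa_ju),\qquad\kappa_j\in[-1,1].$$
By (2.1) the $\Phi_N$ form a normal family. After passing to a subsequence, $\Phi_N\to\Phi$ locally uniformly. The limit has only real zeros and is positive on $(-1,1)$.

For independent standard exponential variables $E_j$, the sum $y=\frac12\sum\kappa_jE_j$ satisfies $\mathbb Ee^{-2uy}=\Phi_N(0)/\Phi_N(u)$ for imaginary $u$. Lévy's continuity theorem gives a finite positive measure $\nu$ with
$$\int e^{-2uy}\,\nu(dy)=\frac1{\Phi(u)}\qquad(u\in i\mathbb R).\tag{2.5}$$
The microscopic kernel is
$$K(z,w)=\frac1{2\pi}\int_{-1}^1\Phi(u)\,e^{iu(z-\bar w)}\,du.\tag{2.6}$$

We take $p$ quarks and $q$ conjugate quarks, with $p+q=2n$ and $r=(p-q)/2\ge0$. Their rescaled masses are $z\in\mathbb C^p$ and $w\in\mathbb C^q$. For an entire function $\psi\not\equiv0$ with zeros $\xi_j$, listed with multiplicity, and for $\varphi\in C_c(\mathbb C^k)$, define
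$$\mathcal F_0(\psi)=\prod_{f=1}^p\psi(z_f)\prod_{h=1}^q\overline{\psi(w_h)},\qquad
\mathcal F_\varphi(\psi)=\mathcal F_0(\psi)\sum_{j_1,\dots,j_k\text{ distinct}}\varphi(\xi_{j_1},\dots,\xi_{j_k}).$$
Both are zero for $\psi\equiv0$. For $\psi_N(\xi)=\det(N(H+B)-\xi)$, the ratio $\mathbb E\mathcal F_\varphi(\psi_N)/\mathbb E\mathcal F_0(\psi_N)$ is the massive $k$-point function tested against $\varphi$. The quark content of [1] is $p=q$, $z=w$. A baryon chemical potential corresponds to $q=0$.

Let $\mathcal D(z;w)$ be the $p\times p$ determinant whose $f$-th row is
$$\Big(K(z_f,w_1),\dots,K(z_f,w_q),\ (z_f^je^{iz_f})_{0\le j<r},\ (z_f^je^{-iz_f})_{0\le j<r}\Big).\tag{2.7}$$
We write $\mathcal D(\xi,z;\xi,w)$ when $\xi_1,\dots,\xi_k$ are placed in front of both lists of masses. The quotient
$$\mathcal Z_k(\xi)=\frac{\mathcal D(\xi,z;\xi,w)}{\Delta(z)\overline{\Delta(w)}}$$
extends analytically in $z,\bar w$ to coinciding masses. Determinants of this shape occur at finite $N$ for planar orthogonal polynomials [14].

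**Theorem 2.** *Assume (S), let $\|B_N\|_*$ be bounded, and let $\Phi_N\to\Phi$. There is a constant $c_{p,q}\ne0$, depending only on $p$ and $q$, such that for all $\varphi\in C_c(\mathbb C^k)$, with $\xi_j=x_j+iy_j$,*
$$\frac{\mathbb E\mathcal F_\varphi(\psi_N)}{\mathbb E\det(NH)^{2n}}=c_{p,q}\,e^{-b(\sum z_f+\sum\bar w_h)}(\det P\det Q)^r\int\varphi\,\mathcal Z_k\prod_{j=1}^kdx_j\,\nu(dy_j)+o(1).\tag{2.8}$$
*The same holds for $\mathcal F_0$, with the integral replaced by $\mathcal Z_0$.*

*If moreover $\mathcal Z_0\ne0$, and either $p=q$ or $\Phi(1)\Phi(-1)\ne0$, then*
$$\frac{\mathbb E\mathcal F_\varphi(\psi_N)}{\mathbb E\mathcal F_0(\psi_N)}\longrightarrow\int\varphi\,R_k\prod_{j=1}^kdx_j\,\nu(dy_j),\qquad R_k(\xi)=\frac{\mathcal Z_k(\xi)}{\mathcal Z_0}=\frac{\mathcal D(\xi,z;\xi,w)}{\mathcal D(z;w)}.\tag{2.9}$$

Equation (2.9) follows from (2.8), because $|\det P|^2=\Phi_N(1)$ and $|\det Q|^2=\Phi_N(-1)$. For $p=q$ and $z=w$ the extra conditions always hold, since $\mathcal Z_0$ is then a positive Gram determinant.

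The presence of quarks lets us control the correlation functions by the size of $\psi_N$ alone.

**Lemma 1.** *Let $z$, $w$ and $\operatorname{supp}\varphi$ lie in fixed compact sets. There are $C,C',R$ with*
$$|\mathcal F_\varphi(\psi)|\le C\|\varphi\|_\infty\sup_{|\xi|\le R}|\psi(\xi)|^{2n}\le C'\|\varphi\|_\infty\int_{|\xi|\le R+1}|\psi(\xi)|^{2n}d^2\xi .$$
*The functional $\mathcal F_\varphi$ is continuous under locally uniform convergence.*

*Proof.* We may assume $\psi(z_1)\ne0$. Put $s=|\psi(z_1)|/\sup_{|\xi|\le R}|\psi|$. For large $R$, Jensen's formula centred at $z_1$ bounds the number of contributing zeros by $C\log(1/s)$. The first inequality follows because $s\log^k(1/s)$ is bounded on $(0,1]$. The second is subharmonicity. Continuity follows from Hurwitz's theorem at $\psi\not\equiv0$, and from the bound at $\psi\equiv0$. ∎

## 3 The circular ensemble at finite $N$

Let $P,Q$ now be any invertible matrices of size $N'$, and let $V$ be Haar distributed on $U(N')$. Define
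$$G(\xi)=\det\big((1+i\xi/N)P-(1-i\xi/N)VQ\big),\qquad\langle\mathcal F\rangle=\mathbb E\big[\det(-V)^{-r}\mathcal F(G)\big].\tag{3.1}$$
The zeros $\xi_j$ of $G$ correspond to the eigenvalues $\lambda_j=(N+i\xi_j)/(N-i\xi_j)$ of $VQP^{-1}$. We write $\Phi_{P,Q}$ for the first determinant in (2.4).

Diagonalizing the forms $P^*P$ and $Q^*Q$ simultaneously gives
$$P=W_1\sqrt{1+\kappa}\;C,\qquad Q=W_2\sqrt{1-\kappa}\;C,\tag{3.2}$$
with $W_1,W_2$ unitary, $C$ invertible, and $\kappa$ real diagonal with entries in $(-1,1)$. Then $\Phi_{P,Q}(u)=|\det C|^2\det(1+u\kappa)$. By Haar invariance, the matrices $W_1,W_2,C$ only multiply $\langle\mathcal F_\varphi\rangle$ by $\det(W_1W_2C^2)^r|\det C|^{2q}$. The expression $(\det P\det Q)^r\mathcal Z_k\,\nu^{\otimes k}$ built from $\Phi_{P,Q}$ changes by the same factor. We may therefore work in the *normal form* $P=\sqrt{1+\kappa}$, $Q=\sqrt{1-\kappa}$.

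### 3.1 The group integral

The following identity is a form of Zirnbauer's colour-flavour transformation [15]. Its normalization is, by [16],
$$\Omega_{N',n}=\mathbb E|\det(1-V)|^{2n}\sim N'^{\,n^2}\prod_{j<n}\frac{j!}{(j+n)!}.\tag{3.3}$$

**Lemma 2.** *For any $N'\times N'$ matrices $P_f,Q_f$, with $\mathbf P=\bigoplus P_f$ and $\mathbf Q=\bigoplus Q_f$,*
$$\mathbb E\Big[\det(-V)^{-n}\prod_{f=1}^{2n}\det(P_f-VQ_f)\Big]=\Omega_{N',n}\int d\Sigma\,\det\big((1-\Pi)\mathbf P+\Pi\mathbf Q\big),$$
*where $\Pi$ acts on the flavour index.*

*Proof.* By continuity we may take $\mathbf P$ invertible. With $\mathbf T=\mathbf Q\mathbf P^{-1}$, the product equals $\det\mathbf P$ times the trace of $\Lambda(1\otimes(-V))\Lambda(\mathbf T)$ on the exterior algebra $\Lambda(\mathbb C^{2n}\otimes\mathbb C^{N'})$.

The average of $\det(-V)^{-n}\Lambda(1\otimes(-V))$ is the projection onto the subspace where $U(N')$ acts by $\det^n$. By skew Howe duality [17], this subspace is irreducible under $U(2n)$. It contains a unit vector $e_\Pi$ spanning the top exterior power of $\operatorname{ran}\Pi\otimes\mathbb C^{N'}$. By Schur's lemma, the projection is a multiple of $\int d\Sigma\,e_\Pi e_\Pi^*$. Finally, $e_\Pi^*\Lambda(\mathbf T)e_\Pi=\det(1-\Pi+\Pi\mathbf T)$. The choice $\mathbf P=\mathbf Q=1$ fixes the constant. ∎

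### 3.2 The master formula

Let $P,Q$ be in normal form and let $g$ be a uniform unit vector in $\mathbb C^{N'}$. Put $\tau=g^*\kappa g$ and $\beta=\kappa g-\tau g$. Let $\kappa'$ be the compression of $\kappa$ to $g^\perp$. Define positive matrices $P',Q'$ on $g^\perp$ by the Schur complements
$$P'^2=1+\kappa'-\frac{\beta\beta^*}{1+\tau},\qquad Q'^2=1-\kappa'-\frac{\beta\beta^*}{1-\tau}.\tag{3.4}$$
Thus $\det P=\sqrt{1+\tau}\det P'$ and $\det Q=\sqrt{1-\tau}\det Q'$. Let $V'$ be Haar on the unitary group of $g^\perp$, let $\theta$ be an independent uniform angle in $(-\pi,\pi)$, and put $\lambda_0=e^{i\theta}\sqrt{(1-\tau)/(1+\tau)}$.

**Lemma 3.** *Let $\Psi$ be continuous on $(\mathbb C\setminus\{0\})^{N'}$ and symmetric in its last $N'-1$ arguments. Then*
$$\mathbb E\sum_j\Psi\big(\lambda_j;(\lambda_l)_{l\ne j}\big)=\mathbb E\,\frac{|\det(\lambda_0P'-V'Q')|^2}{(1-\tau)^{N'-1}}\,\Psi\big(\lambda_0;\operatorname{spec}V'Q'P'^{-1}\big).\tag{3.5}$$

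*Proof.* We compare the Schur and QR decompositions, as in [18]. First let $T$ have a compactly supported density on $GL(N')$ that is invariant under left and right unitary multiplication. One step of either decomposition brings $T$ to block triangular form with diagonal blocks $\lambda_0$ and $T'$, using one point of $\mathbb{CP}^{N'-1}$. The Jacobians are $|\det(\lambda_0-T')|^2$ and $|\lambda_0|^{2(N'-1)}$, respectively. The density takes the same value in both parametrizations. For the eigenvalues of $T$, the left side of (3.5) therefore equals
$$\mathbb E\,|\lambda_0|^{-2(N'-1)}|\det(\lambda_0-T')|^2\,\Psi(\lambda_0;\operatorname{spec}T').$$
Here $\lambda_0=e^{i\theta}\|Te\|$ for a uniform unit vector $e$, and $T'$ is a Haar unitary times the induced map $\mathbb C^{N'}/\mathbb Ce\to\mathbb C^{N'}/\mathbb CTe$.

Both expressions are averages of continuous functions of the singular values of $T$. So they agree for fixed singular values too, in particular for $T=VQP^{-1}$.

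Now substitute $e=Pg/\|Pg\|$. The Jacobian on projective space is $(\det P)^2(1+\tau)^{-N'}$. The induced map has the singular values of $Q'P'^{-1}$. Collecting the factors gives (3.5). ∎

As in [1], marking one eigenvalue has produced one more conjugate pair of quarks. The difference is that the pair $(P,Q)$ changes slightly.

## 4 Microscopic limit I: the circular ensemble

In this section $N\to\infty$ with $N-N'$ fixed. The evaluation of the group integral extends the one in [9], where $p=q$.

**Lemma 4.** *Uniformly for bounded $z,w$ and for $\Phi_{P,Q}$ bounded on $|u|\le2$,*
$$\langle\mathcal F_0\rangle=c_{p,q}\,\Omega_{N',n}(\det P\det Q)^r\big(\mathcal Z_0+o(1)\big),$$
*where $\mathcal Z_0$ is built from $\Phi_{P,Q}$. The constants $c_{p,q}$ are nonzero, and*
$$\frac{c_{p+1,q+1}\,\Omega_{N'-1,n+1}}{c_{p,q}\,\Omega_{N',n}}\sim2\pi\Big(\frac N2\Big)^{2n+1}.\tag{4.1}$$

*Proof.* In normal form $P$ and $Q$ commute, so
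$$\overline{G(w)}=\det(-V)^{-1}\det\big((1+i\bar w/N)Q-(1-i\bar w/N)VP\big).$$
Since $r+q=n$, Lemma 2 applies. Its integrand is $\prod_j\Theta(P_{jj},Q_{jj})$, where $Z=\operatorname{diag}(z,\bar w)$ and
$$\Theta(s,t)=\det\Big((1-\Pi)(1+iZ/N)\operatorname{diag}(s1_p,t1_q)+\Pi(1-iZ/N)\operatorname{diag}(t1_p,s1_q)\Big).$$
Expand by columns. A nonzero term takes exactly $n$ columns from each summand. Hence $\Theta$ is $(st)^r$ times a homogeneous polynomial of degree $q$ in $s^2,t^2$. For scalar $\kappa$ we can therefore write
$$\Theta(\sqrt{1+\kappa},\sqrt{1-\kappa})=\det(1-i\Sigma Z/N)\,(1-\kappa^2)^{r/2}\prod_{h=1}^q(1+\tilde u_h\kappa).$$

To find the $\tilde u_h$ at $Z=0$, decompose the two reflections $\Sigma$ and $\operatorname{diag}(1_p,-1_q)$ simultaneously. Almost surely there are $q$ blocks of size two and $2r$ of size one. If the lower $q\times q$ corner of $\Sigma$ has eigenvalues $u_h\in[-1,1]$, then the upper $p\times p$ corner has eigenvalues $-u_h$, together with $r$ copies each of $\pm1$. A block of size two contributes $1+u_h\kappa$ to $\Theta$.

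By continuity of roots, $\tilde u_h=u_h+o(1)$ uniformly, after relabelling. The integrand thus equals
$$(\det P\det Q)^r\Big(e^{-i\operatorname{Tr}\Sigma Z}\prod_h\Phi_{P,Q}(u_h)+o(1)\Big).$$

The remaining integral uses three standard formulae [19]. First, the $u_h$ have the Jacobi density
$$\frac{\Delta(u)^2\prod_h(1-u_h^2)^r}{q!\prod_{j<q}\mathsf h_j},\qquad \mathsf h_j=\frac{2^{2j+2r+1}\,j!\,(j+2r)!\,(j+r)!^2}{(2j+2r)!\,(2j+2r+1)!}.$$
Given $u$, the two corners are independent and unitarily invariant. Second, each corner is integrated by the Harish-Chandra–Itzykson–Zuber formula
$$\int_{U(m)}e^{\operatorname{Tr}aUcU^*}dU=\prod_{j<m}j!\;\frac{\det[e^{a_fc_h}]}{\Delta(a)\Delta(c)}.$$
For the upper corner we take $a=iz$ and $c=(u,1^r,(-1)^r)$. The confluent limit produces the last $2r$ columns of (2.7), and a factor $(-1)^{rq}\prod_h(1-u_h^2)^r$ in the denominator. For the lower corner we take $a=-i\bar w$ and $c=u$. The denominators cancel the numerator of the Jacobi density. Third, Andréief's identity performs the $u$-integration.

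The result is $c_{p,q}\mathcal Z_0$, where
$$c_{p,q}=c_r\,\frac{(-1)^{rq}(2\pi)^q\prod_{j<p}j!\prod_{j<q}j!}{i^{[p(p-1)-q(q-1)]/2}\prod_{j<q}\mathsf h_j}$$
and $c_r\ne0$ depends only on $r$. Hence
$$\frac{c_{p+1,q+1}}{c_{p,q}}=\frac{2\pi\,p!\,q!}{\mathsf h_q}=\frac{2\pi\,(2n)!\,(2n+1)!}{2^{2n+1}\,n!^2}.$$
Together with (3.3), this gives (4.1). ∎

Apply Lemma 4 with $p=q=n$ and all masses equal to $\xi$, and insert the result in Lemma 1. Whenever $\Phi_{P,Q}$ is bounded on $|u|\le2$, this gives
$$|\langle\mathcal F_\varphi\rangle|\le C\|\varphi\|_\infty\,\Omega_{N',n}.\tag{4.2}$$

**Proposition 5.** *Let $\Phi_{P,Q}\to\Phi$ locally uniformly, with $\Phi(0)>0$. Let the masses converge to $z,w$. Then*
$$\frac{\langle\mathcal F_\varphi\rangle}{c_{p,q}\,\Omega_{N',n}}=(\det P\det Q)^r\int\varphi\,\mathcal Z_k\prod_{j=1}^kdx_j\,\nu(dy_j)+o(1).$$

*Proof.* We use induction on $k$, for all $p,q$ at once. The case $k=0$ is Lemma 4. By (4.2) it suffices to treat $\varphi=\varphi_1(\xi_1)\varphi'(\xi_2,\dots,\xi_k)$. Passing to normal form costs a bounded factor and makes $\Phi(0)=1$. Convergence of $\det(1+u\kappa)$ then shows that $\|\kappa\|_*$ is bounded.

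We apply (3.5), noting that $\det V$ is the phase of $\prod\lambda_j$. The zero corresponding to $\lambda_0$ is
$$\xi_0=N\tan\tfrac12(\theta+i\operatorname{artanh}\tau).$$
When $\xi_0\in\operatorname{supp}\varphi_1$, we have $\theta,\tau=O(1/N)$ and $\xi_0=N(\theta+i\tau)/2+O(1/N)$. Let $G'$ be the polynomial (3.1) for $P',Q',V'$. On the right side of (3.5), $\det V$ becomes $e^{i\theta}\det V'$, and $G(\xi)$ becomes
$$\sqrt{1+\tau}\;\frac{2i(\xi-\xi_0)}{N-i\xi_0}\,G'(\xi).$$
The Jacobian factor in (3.5) equals
$$\frac{|G'(\xi_0)|^2}{\big(|1-i\xi_0/N|^2(1-\tau)\big)^{N'-1}}=(1+O(1/N))\,|G'(\xi_0)|^2.$$
The phases $(-1)^r$ and $i^{p-q}$ cancel. With $x=N\theta/2$ we obtain
$$\langle\mathcal F_\varphi\rangle=\Big(\frac2N\Big)^{2n}\mathbb E_g\int\frac{dx}{\pi N}\,(1+O(1/N))\,\varphi_1(\xi_0)\prod_f(z_f-\xi_0)\prod_h\overline{(w_h-\xi_0)}\;\langle\mathcal F_{\varphi'}\rangle'.\tag{4.3}$$
The primed average belongs to the pair $P',Q'$, with masses $(\xi_0,z)$ and $(\xi_0,w)$.

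Writing $g$ as a normalized Gaussian vector shows that $N\tau/2$ converges in law to $\nu$. Also $\mathbb E\|\kappa g\|^2=\|\kappa\|_2^2/N'\to0$. By (3.4) and the Lipschitz property following (2.1), $\Phi_{P',Q'}\to\Phi$ locally uniformly in probability. For $|\tau|\le\frac12$, the same formulae bound $\Phi_{P',Q'}$ on $|u|\le2$, uniformly in $g$. On the support of the integrand, $\det P'\det Q'=(1+o(1))\det P\det Q$.

We may thus insert the induction hypothesis into (4.3), with (4.2) providing domination. The products over $f$ and $h$ cancel the additional factors in $\Delta(\xi_0,z)\overline{\Delta(\xi_0,w)}$. By (4.1), the constants combine to
$$(2/N)^{2n}\cdot(\pi N)^{-1}\cdot2\pi(N/2)^{2n+1}=1.$$
This proves the statement for $k$. ∎

## 5 Microscopic limit II: general weight functions

Put $\chi(\xi)=\prod_j(x_j-\xi)$ and $F(B,D)=\det(1+NU^*BUD)$. Then
$$\psi_N(\xi)=\chi(\xi)F(B,D(\xi)),\qquad D(\xi)=\operatorname{diag}\frac1{x_j-\xi}.\tag{5.1}$$
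The matrix $NU^*BUD$ typically has diverging Hilbert–Schmidt norm, so (2.1) does not control $F$. We need the cancellations that come from averaging over $U$.

### 5.1 The average over eigenvectors

For any matrix $A$ and $t\in\mathbb C$, put
$$M_A(t)=\det\big((1+tA)^*(1+tA)+|t|^2A^*A\big)^{1/2}.$$
As in (2.1),
$$M_A(t)\le\exp\big(\operatorname{Re}(t\operatorname{Tr}A)+|t|^2\|A\|_2^2\big).\tag{5.2}$$

**Lemma 6.** *For $R>0$ and $m\ge2$ there are $\varepsilon>0$ and $C$ such that, for all $N\geq2$, all $D$, and all $B$ with $\|B\|_*\le R$,*
$$\|F(B,D)\|_{L^m(dU)}\le C\sup_{t\in\mathbb C}e^{-\varepsilon|t|^2}M_D(t).$$

*Proof.* We expand $F=\sum_kN^k\operatorname{Tr}\big(\Lambda^k(U^*BU)\,\Lambda^kD\big)$ and use the Lefschetz decomposition [17, 20]. The space $\operatorname{End}(\Lambda^k\mathbb C^N)$ is the orthogonal sum of irreducible $U(N)$-modules $\mathcal E_l$, for $0\le l\le\min(k,N-k)$. Here $\mathcal E_l$ has highest weight $(1^l,0,\dots,0,(-1)^l)$ and dimension $\binom Nl^2-\binom N{l-1}^2$.

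Let $LY=\sum_jc_jYc_j^*$, where the $c_j$ are the fermionic annihilation operators. The map $(L^*)^{k-l}/(k-l)!$ takes $\ker L\subset\operatorname{End}(\Lambda^l\mathbb C^N)$ onto $\mathcal E_l$, and multiplies squared norms by $\binom{N-2l}{k-l}$. By duality, the component $Y_l\in\mathcal E_l$ of any $Y$ satisfies
$$\|Y_l\|_2\le\binom{N-2l}{k-l}^{-1/2}\Big\|\frac{L^{k-l}Y}{(k-l)!}\Big\|_2.\tag{5.3}$$

Next, for every matrix $A$,
$$\sum_{k\ge l}t^k\,\frac{L^{k-l}\Lambda^kA}{(k-l)!}=\det(1+tA)\,\Lambda^l\big(tA(1+tA)^{-1}\big).$$
This is immediate for diagonal $A$, and extends by $GL(N)$-equivariance and density. The squared norms of the right side, summed over $l$, give $M_A(t)^2$. By Cauchy's estimate, for any $T>0$,
$$\Big\|\frac{L^{k-l}\Lambda^kA}{(k-l)!}\Big\|_2\le T^{-k}\max_{|t|=T}M_A(t).\tag{5.4}$$
Let $\mathsf M\ge1$ be the supremum in the lemma, and let $k\ge1$. For $A=B$ choose $T=\sqrt k$; then (5.4) is at most $k^{-k/2}e^{k(R+R^2)}$. For $A=D$ choose $T=\sqrt{k/\varepsilon}$; then it is at most $\mathsf M(\varepsilon/k)^{k/2}e^k$.

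Let $F_{k,l}$ be the contribution of $\mathcal E_l$ to the $k$-th term of $F$. Schur orthogonality gives
$$\|F_{k,l}\|_{L^2}=N^k\,\|(\Lambda^kB)_l\|_2\,\|(\Lambda^kD)_l\|_2\,(\dim\mathcal E_l)^{-1/2}.$$
We also have
$$\binom{N-2l}{k-l}\sqrt{\dim\mathcal E_l}\ge\Big(\frac N{4k}\Big)^k.$$
For $k>N/4$ this is trivial. For $k\le N/4$ it follows from $\binom{N-2l}{k-l}\ge(N/2k)^{k-l}$ and $\dim\mathcal E_l\ge\frac12\binom Nl^2\ge\frac12(N/k)^{2l}$. Combining these bounds with (5.3),
$$\|F_{k,l}\|_{L^2}\le\mathsf M\big(4e^{1+R+R^2}\sqrt\varepsilon\big)^k.$$

The function $F_{k,l}$ is invariant under the centre of $U(N)$, so we may regard it on $SU(N)$ with the Hilbert–Schmidt metric. It is an eigenfunction of the Laplacian with eigenvalue $-2l(N+1-l)$, and the Ricci curvature is $N/2$. The Bakry–Émery theorem [21] says that the heat semigroup is a contraction from $L^2$ to $L^m$ at time $\log(m-1)/N$. Hence
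$$\|F_{k,l}\|_{L^m}\le(m-1)^{2l}\|F_{k,l}\|_{L^2}.$$
For small $\varepsilon$, the sum over $0\le l\le k$ and all $k$ is at most $C\mathsf M$. ∎

We identify diagonal matrices with elements of $\ell^2$ by appending zeros.

**Lemma 7.** *Let $\|B_N\|_*$ be bounded. Let $D_N,D_N'$ be diagonal with a common limit in $\ell^2$, and let their traces have a common finite limit. Then $F(B_N,D_N)-F(B_N,D_N')\to0$ in $L^2(dU)$.*

*Proof.* Put $\delta_N=\|D_N'-D_N\|_*+1/N$, so that $\delta_N\to0$. The matrices $D^s=D_N+s(D_N'-D_N)$ and their traces have the same limits, uniformly for complex $|s|\le\delta_N^{-1/2}$.

Take $\varepsilon$ from Lemma 6. Choose $J$ so that the entries of the limit beyond the $J$-th have squared norm below $\varepsilon/4$. Apply (5.2) to the entries of $D^s$ beyond the $J$-th. For large $N$ this gives
$$M_{D^s}(t)\le(1+C|t|)^Je^{C|t|+\varepsilon|t|^2/2}.$$
By Lemma 6, the $L^2$-valued polynomial $s\mapsto F(B_N,D^s)$ is uniformly bounded on $|s|\le\delta_N^{-1/2}$. Its values at $0$ and $1$ therefore differ by $O(\delta_N^{1/2})$. ∎

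### 5.2 The Hermitian spectrum

Let $\mathbb P_\eta$ be the law of $x$ reweighted by $|\chi(\eta)|^{2n}$. Order the points by increasing modulus and put $d_j=1/(x_j-i)$. Without reweighting, limits of the kind in part (a) below are known from [22].

**Lemma 8.** *Assume (S). The following hold under $\mathbb P_i$.*

(a) *The pair $(d,\sum_jd_j-b)$ converges in law in $\ell^2\times\mathbb C$. The limit law depends only on $n$, and the limiting configuration almost surely has no point at $0$.*

(b) *The mean $a_N=\mathbb E_i|\chi(0)/\chi(i)|^{2n}$ has a positive limit depending only on $n$.*

(c) *For each $\varepsilon>0$, the variables $Y_\varepsilon^{2n}$ are uniformly integrable, where $Y_\varepsilon=\sup_{\eta\in\mathbb C} e^{-\varepsilon|\eta|^2}|\chi(\eta)/\chi(i)|$.*

*Proof.* **Complex arguments.** For $y=0$ and $y=\pi/2$ put $A_y(z)=(z-y)\mathcal K_N(z,y)$. By the Christoffel–Darboux formula these polynomials have only real zeros, and
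$$(z-w)\mathcal K_N(z,w)=\frac{A_0(z)A_{\pi/2}(w)-A_{\pi/2}(z)A_0(w)}{A_{\pi/2}(0)}.\tag{5.5}$$
If higher moments of $\omega_N$ are infinite, truncate the weight and pass to the limit.

On the real line, $A_y$ tends to a nonzero multiple of $e^{-bz}\sin(z-y)$. At a real point $x_0$ where this limit is nonzero, write $A_y(x_0+z)=A_y(x_0)\prod_j(1-s_jz)$. The $s_j$ are bounded. Convergence of $A_y(x_0+h)A_y(x_0-h)$ for a small real $h$ bounds $\sum s_j^2$. Convergence of $A_y(x_0+h)$ then bounds $\sum s_j$.

By (2.1) and Vitali's theorem, $A_y$ converges locally uniformly in $\mathbb C$. The limit has order one, so $\sum s_j^2=-(\log A_y)''(x_0)$ tends to the corresponding sum over the zeros of the limit. The tails of $\sum s_j^2$ are therefore uniformly small. Applying (2.1) to the tails gives $|A_y(z)|\le C_\delta e^{\delta|z|^2}$ for every $\delta>0$. By (5.5) and the maximum principle, the kernel limit in (S) holds locally uniformly in $\mathbb C^2$, and
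$$|\mathcal K_N(z,w)|\le C_\delta e^{\delta(|z|^2+|w|^2)}.$$

Absorbing the masses into the Vandermonde determinant, as in [1, 14], shows that $\mathbb E|\chi(\eta)|^{2n}$ is a constant times
$$\det\big[\partial_1^j\partial_2^l\mathcal K_N(\eta,\bar\eta)\big]_{0\le j,l<n}.$$
This determinant tends to $e^{-2nb\operatorname{Re}\eta}$ times a positive Gram determinant of the sine kernel. That proves (b). Cauchy's estimate also gives
$$\mathbb E_i|\chi(\eta)/\chi(i)|^{2n}\le C_\delta e^{\delta|\eta|^2}\qquad\text{for every }\delta>0.\tag{5.6}$$

**The mean resolvent.** Put $\rho_N(x)=\mathcal K_N(x,x)\omega_N(x)$. Orthogonality gives
$$I_N:=\int\frac{\rho_N(x)}{x-i}\,dx=\int\frac{\mathcal K_N(x,i)}{x-i}\,\omega_N(x)\,dx.$$
Reproducing the polynomial $(\mathcal K_N(x,-i)-\mathcal K_N(i,-i))/(x-i)$ at $i$ yields
$$\mathcal K_N(i,-i)\,I_N=\int\frac{|\mathcal K_N(x,i)|^2}{x-i}\,\omega_N(x)\,dx-\partial_1\mathcal K_N(i,-i).$$
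The density $|\mathcal K_N(x,i)|^2\omega_N(x)$ tends pointwise to $|S(x-i)|^2$. Its mass $\mathcal K_N(i,-i)$ tends to $S(2i)$, which is the mass of the limit. So it converges in $L^1$.

The sine kernel satisfies the same reproducing identity. Hence
$$I_N\to b+\int\frac{S(x-i)}{x-i}\,dx=b+i.$$
Since $\rho_N\to1/\pi$ locally uniformly, we conclude that
$$\lim_{L\to\infty}\lim_{N\to\infty}\int_{|x|>L}\frac{\rho_N(x)\,dx}{x-i}=b,\qquad\lim_{L\to\infty}\lim_{N\to\infty}\int_{|x|>L}\frac{\rho_N(x)\,dx}{1+x^2}=0.\tag{5.7}$$
The second limit is the imaginary part of the first.

**Proof of (a).** Under $\mathbb P_\eta$ the points are determinantal. Their kernel projects onto the polynomials of degree below $N+n$ that vanish to order $n$ at $\eta$. Their density is therefore $\rho_N$ minus a nonnegative function of mass $n$. The variance of a linear statistic $\sum f(x_j)$ is at most $\int|f|^2\rho_N$.

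For $\eta=i$, the weighted kernel converges locally uniformly to that of the projection onto Paley–Wiener functions of type one that vanish to order $n$ at $i$. This limit does not involve $b$. The point processes thus converge to a limit that depends only on $n$ and has correlation densities. In particular its points almost surely have distinct nonzero moduli.

By (5.7) and the bounds just noted,
$$\mathbb E_i\Big|\sum_{|x_j|>L}d_j-b\Big|^2+\mathbb E_i\sum_{|x_j|>L}|d_j|^2\longrightarrow0$$
as $N\to\infty$ and then $L\to\infty$. This proves (a).

**Proof of (c).** Fix $\eta$ and put $W_\eta=|\chi(\eta)/\chi(i)|^{2n}$. The same mean and variance bounds make $\sum d_j$ tight under $\mathbb P_\eta$. We have $\sum|d_j|^2=\operatorname{Im}\sum d_j$ and
$$\chi(\eta)/\chi(i)=\prod_j\big(1-(\eta-i)d_j\big).\tag{5.8}$$
So (2.1) makes $W_\eta$ tight under $\mathbb P_\eta$. The identity
$$\mathbb E_i[W_\eta;\,W_\eta>A]=\mathbb E_i[W_\eta]\;\mathbb P_\eta(W_\eta>A)$$
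then shows that $W_\eta$ is uniformly integrable under $\mathbb P_i$. Subharmonicity gives
$$Y_\varepsilon^{2n}\le C\int e^{-n\varepsilon|\eta|^2}W_\eta\,d^2\eta .$$
Dominated convergence in $\eta$, using (5.6), proves (c). ∎

### 5.3 Universality

We now prove Theorems 1 and 2. Take the circular model with $N'=N$ and with $P,Q$ from (2.3). All expectations are continuous in $B$ at fixed $N$, so we may assume that $P$ and $Q$ are invertible.

Write $V=(1+iX/N)(1-iX/N)^{-1}$ with $X=U\operatorname{diag}(x')U^*$. Haar measure corresponds to the weight $(1+x^2/N^2)^{-N}$ for $x'$. Let $\chi'(\xi)=\prod_j(x'_j-\xi)$. Multiplying the matrix in (3.1) on the left by $1-iX/N$ gives
$$G(\xi)=\frac{(-2i/N)^N}{\det(1-iX/N)}\,\chi'(\xi)F(B,D'(\xi)),\qquad D'(\xi)=\operatorname{diag}\frac{1+\xi^2/N^2}{x_j'-\xi}+\frac{b+\xi/N}N.\tag{5.9}$$
In $\det(-V)^{-r}\mathcal F_\varphi(G)$, the prefactors combine to a constant times $\det(1+X^2/N^2)^{-n}$. The weight becomes $\omega_N'(x)=(1+x^2/N^2)^{-N-n}$.

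This weight satisfies (S) with $b=0$. Indeed, the polynomials $(1+ix/N)^j(1-ix/N)^{N+n-1-j}$, for $0\le j<N+n$, are orthogonal with squared norm $\pi N$. The resulting kernel is a Riemann sum for $\frac1{2\pi}\int_{-1}^1e^{iu(x-y)}du$.

Under $\mathbb P_i$, define
$$\zeta_N(\xi)=\frac{\chi(\xi)F(B,D(\xi))}{|\chi(i)|\operatorname{sgn}\chi(0)}.$$
Define $\zeta_N'$ in the same way from $\chi'$ and $D'$, under the measure $\mathbb P_i'$ belonging to $\omega_N'$. Since $p+q$ is even,
$$\frac{\mathbb E\mathcal F_\varphi(\psi_N)}{\mathbb E\det(NH)^{2n}}=\frac{\mathbb E_i\mathcal F_\varphi(\zeta_N)}{a_N},\qquad\frac{\langle\mathcal F_\varphi\rangle}{\Omega_{N,n}}=\frac{\mathbb E_i'\mathcal F_\varphi(\zeta_N')}{a_N'}.\tag{5.10}$$
The normalization in the second identity is fixed by $\mathcal F_0$ at $B=0$ and zero masses.

**Uniform integrability.** For $\xi$ in a compact set, both $D$ and $D'$ have entries of the form $c_1/(x_j-\xi)+c_2/N$ with bounded $c_1,c_2$. In $|\chi(\xi)|^2M_D(t)^2$ each point $x$ contributes the nonnegative quadratic polynomial
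$$|(1+tc_2/N)(x-\xi)+tc_1|^2+|tc_2(x-\xi)/N+tc_1|^2=a\,|x-\eta|^2.$$
Its leading coefficient satisfies $\frac12\le a\le(1+2|tc_2|/N)^2$. Setting $x=0$ gives $|\eta|^2\le C(1+|t|^2)$. Thus $|\chi(\xi)|M_D(t)\le e^{C|t|}|\chi(\eta)|$.

Lemma 6 with $m=4n$, followed by subharmonicity, gives for every $R$ an $\varepsilon>0$ with
$$\int dU\,\sup_{|\xi|\le R}|\zeta_N(\xi)|^{4n}\le CY_\varepsilon^{4n}.$$
Hence $\sup_{|\xi|\le R}|\zeta_N|^{2n}$ is $Y_\varepsilon^{2n}$ times a variable whose second moment given $x$ is uniformly bounded. By Lemma 8(c), it is uniformly integrable. The same holds for $\zeta_N'$. In particular, both sequences of random entire functions are tight.

**Comparison.** By Lemma 8(a) and Skorokhod's theorem, we can couple the two spectra so that $(d,\sum d_j-b)$ and $(d',\sum d_j')$ have the same almost sure limit. We use the same independent $U$ in both models.

Fix a nonreal $\xi$. The identity
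$$\frac1{x_j-\xi}=d_j+\frac{(\xi-i)\,d_j}{x_j-\xi}$$
shows that $D(\xi)$ and $D'(\xi)$ have a common limit in $\ell^2$. Their traces also have a common limit, because the scalar term in (5.9) supplies the missing $b$. By Lemma 7, $F(B,D(\xi))-F(B,D'(\xi))\to0$ in probability, and by Lemma 6 each term is tight. By (5.8), the remaining factors in $\zeta_N$ and $\zeta_N'$ have nonzero limits with ratio $e^{-b\xi}$. Therefore
$$\zeta_N(\xi)-e^{-b\xi}\zeta_N'(\xi)\longrightarrow0\tag{5.11}$$
in probability. By tightness and Vitali's theorem, this holds locally uniformly in $\mathbb C$.

Lemma 1 and uniform integrability now give
$$\mathbb E_i\mathcal F_\varphi(\zeta_N)=e^{-b(\sum z_f+\sum\bar w_h)}\,\mathbb E_i'\mathcal F_\varphi(\zeta_N')+o(1).$$
Together with (5.10), Lemma 8(b) and Proposition 5, this proves Theorem 2.

For Theorem 1, apply (5.11) at $\xi=0$ to each $B_f$ in the same coupling. The product of the $2n$ normalized determinants is uniformly integrable, by the inequality of arithmetic and geometric means. As in (5.10), the left side of (2.2) then equals
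$$\Omega_{N,n}^{-1}\,\mathbb E\Big[\det(-V)^{-n}\prod_f\det(P_f-VQ_f)\Big]+o(1),$$
with $P_f,Q_f$ given by (2.3) for $B_f$. Lemma 2 finishes the proof, since $(1-\Pi)\mathbf P+\Pi\mathbf Q=1+(b+i\Sigma)\mathbf B$. ∎

## 6 Discussion

### 6.1 The possible limits

**Corollary 3.** *For any $b$, the functions $\Phi$ that occur in Theorem 2 are, up to a positive factor, exactly*
$$\Phi(u)=e^{2au-\alpha^2u^2/2}\prod_j(1+\kappa_ju)e^{-\kappa_ju},\qquad a\in\mathbb R,\quad\alpha\ge0,\quad\kappa_j\in[-1,1],\quad\sum\kappa_j^2<\infty.\tag{6.1}$$

*Proof.* Necessity is the Laguerre–Pólya theorem on limits of polynomials with real zeros [23].

For the converse, form a list of $N$ numbers. Take the first $\lfloor N^{1/3}\rfloor$ of the $\kappa_j$, padded with zeros if necessary, and $\lfloor N/4\rfloor$ copies of each of $\pm\alpha\sqrt{2/N}$. Choose the remaining entries equal, so that the total is $2a$. The products $\prod(1+\kappa u)$ over these lists converge to (6.1).

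Write each entry as $\kappa=2\gamma/(1+\gamma^2)$ with $|\gamma|\le1$. Let $\Gamma=\operatorname{diag}(\gamma)$ and $B=i\Gamma(1-ib\Gamma)^{-1}$. Then $\Phi_N(u)$ is proportional to $\det(1+\Gamma^2+2u\Gamma)$, as required. The entries of $B$ are $i\kappa/2+O(\kappa^2)$, so $\|B\|_*$ is bounded. ∎

For (6.1), $\nu$ is the law of $a+\frac\alpha2\mathcal N+\frac12\sum\kappa_j(E_j-1)$, with $\mathcal N$ an independent standard Gaussian. Apart from point masses, the densities of such laws are Schoenberg's Pólya frequency functions, which also classify the ergodic invariant ensembles of infinite Hermitian matrices [24]. A polynomial $\Phi$ with negative zeros gives the kernel of [9]. A centred Gaussian $\Phi$ gives that of [4].

### 6.2 The parameter $\alpha$ and the chemical potential

For $\Phi(u)=e^{-\alpha^2u^2/2}$ we have $\nu(dy)=\sqrt{2/\pi}\,\alpha^{-1}e^{-2y^2/\alpha^2}dy$. With $p=q$ and imaginary $z=w$, formula (2.9) is then the massive correlation function of [1, Section 3], including its normalization.

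**Corollary 4.** *Assume (S), $p=q$ and $z=w$. Let $B=i\Gamma$ with $\Gamma$ Hermitian, $\operatorname{Tr}\Gamma=0$ and $4\operatorname{Tr}\Gamma^2\to\alpha^2>0$. The correlations converge to those of [1] with parameter $\alpha$ if and only if $\|\Gamma\|_{\rm op}\to0$.*

*Proof.* Here $\kappa_j=2\gamma_j/(1+(1+b^2)\gamma_j^2)$, where the $\gamma_j$ are the eigenvalues of $\Gamma$. If $\max|\gamma_j|\to0$, then $\sum\kappa_j\to0$ and $\sum\kappa_j^2\to\alpha^2$. Hence $\Phi_N(u)/\Phi_N(0)\to e^{-\alpha^2u^2/2}$.

Otherwise some subsequential limit $\Phi$ has a zero. By (2.5), some exponential moment of $\nu$ is then infinite. By the Riemann–Lebesgue lemma, $R_1(x+iy)\to K(iy,iy)$ as $x\to\infty$, locally uniformly in $y$. So the limiting one-point measure determines $K(iy,iy)\nu(dy)$. Since $K(iy,iy)$ is bounded below by a positive constant, this measure also has an infinite exponential moment. Its counterpart in [1] has none. ∎

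For the physical choice $B=i\mu\gamma_0$, with $\gamma_0$ Hermitian, $\gamma_0^2=1$ and $\operatorname{Tr}\gamma_0=0$, we obtain
$$\alpha^2=4\lim N\mu^2 .$$
Thus $\alpha$ is linear in $\mu$, in place of the tentative $\alpha\sim\mu^2$ of [1]. This agrees with the scaling known in four dimensions [11].

Different flavours may have different chemical potentials. Take $b=0$ and $B_f=i\hat\mu_f\gamma_0/\sqrt N-z_f/N$. Expanding the logarithm of the determinant in (2.2) gives the limit
$$\int d\Sigma\,\exp\Big(-i\operatorname{Tr}z\Sigma-\tfrac12\operatorname{Tr}\hat\mu\Sigma\hat\mu\Sigma\Big),$$
with $z$ and $\hat\mu$ diagonal. This is the finite-volume partition function.

### 6.3 Complex action and the Hermitian limit

For $q=0$, the determinant $\mathcal D(z;w)$ does not contain $\Phi$. By (2.8), the chemical potential then changes the leading partition function only by a factor independent of the masses. The spectral density does depend on $\Phi$. For two quarks, under the conditions of (2.9),
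$$R_1(\xi)=K(\xi,\xi)-\frac{\sin(\xi-z_2)\,K(z_1,\xi)-\sin(\xi-z_1)\,K(z_2,\xi)}{\sin(z_1-z_2)},$$
which is complex in general.

In the Hermitian limit $\Phi=1$ we have $\nu=\delta_0$. Sending $z_1,z_2\to0$ then gives $\pi^{-1}(1-\sin^2\xi/\xi^2)$, the two-flavour density of [2].

## 7 Conclusions

For invariant ensembles satisfying (S), Hermitian bulk universality determines the complex Dirac spectrum with $2N_f\ge2$ dynamical quarks. This holds for every deterministic perturbation with bounded trace and Hilbert–Schmidt norm. All dependence of the limiting correlations on the weight and on the perturbation is contained in the function $\Phi$. The result includes a complex quark determinant, as long as the normalized partition function stays away from zero.

The convergence we have proved is against continuous test functions. We have not treated the quenched theory, an odd number of flavours, or ensembles defined by a general weight on the complex eigenvalues. The comparison in Section 5 uses Haar distributed eigenvectors, so its extension to a lattice Dirac operator remains open.
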